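\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{The Regularization of RRGMRES for Nonsymmetric Discrete Ill-Posed Problems: White Noise and the Critical Angle for the Mixing of Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonsymmetric discrete ill-posed problem $Ax=b$ with $A=U\Sigma V^T$ and white noise in $b$, range restricted GMRES (RRGMRES) is believed to regularize when $V^TU$ is close to a diagonal matrix. We determine how close it has to be. Suppose that $V^TU$ is within $2\sin(\pi/8)$ of a diagonal matrix of signs, and stop just before the projected matrix acquires a singular value below a given threshold. We prove an error bound that holds for every threshold and every noise vector, with a constant independent of the dimension and the singular values. Under the standard Picard model, and if the entries of $V^TU$ also decay fast enough away from the diagonal, the bound shows that RRGMRES matches the best truncated SVD solution in mean square, up to a constant, for severely, moderately and mildly ill-posed problems.

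The distance $2\sin(\pi/8)$ is sharp for the bound. Beyond it there are problems, with specially constructed singular values, for which the bound and the truncated SVD error are arbitrarily small while every iterate has error at least one. In the multiple singular value case the signs are replaced by an orthogonal $J$ commuting with $\Sigma$. If $J^d=I$ with $d\ge2$, the critical distance is exactly $2\sin(\pi/(4d))$. The bound also holds for all normal matrices, but already for double singular values no positive distance works for all $J$.
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

We study the linear discrete ill-posed problem
\begin{equation}\label{prob}
Ax=b,\qquad A\in\mathbb{R}^{n\times n},\qquad b=Ax_{true}+e,
\end{equation}
where $A$ is nonsingular but may be arbitrarily ill conditioned. The noise $e$ is called white if $e\sim\mathcal{N}(0,\eta^2I)$. Let $A=U\Sigma V^T$ be a singular value decomposition (SVD), with singular vectors $u_i,v_i$ and singular values $\sigma_1\ge\cdots\ge\sigma_n>0$ counted with multiplicity. The truncated SVD (TSVD) solutions are $x_k^{tsvd}=\sum_{i\le k}\sigma_i^{-1}(u_i^Tb)v_i$.

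The usual models for \eqref{prob} are the following \cite{hansen,jia20}, where $\kappa\ge1$ is a constant:
\begin{equation}\label{decay}
\kappa^{-1}\le\sigma_i\rho^{i}\le\kappa\quad(\rho>1)
\qquad\mbox{or}\qquad
\kappa^{-1}\le\sigma_i\,i^{\alpha}\le\kappa\quad(\alpha>\tfrac12).
\end{equation}
The first describes severely ill-posed problems. The second describes moderately ($\alpha>1$) and mildly ($\alpha\le1$) ill-posed ones. The discrete Picard condition is modeled by
\begin{equation}\label{picard}
\kappa^{-1}\sigma_i^{\beta}\le|v_i^Tx_{true}|\le\kappa\sigma_i^{\beta},\qquad\beta>0.
\end{equation}
For the second model in \eqref{decay} we always require $2\alpha\beta>1$, so that $\|x_{true}\|$ is bounded independently of $n$. Jia \cite{jia18,jia20} says that a solver has the \emph{full} regularization if its best iterate is as accurate as the best TSVD solution. We understand this in mean square and up to a factor independent of $n$ and $\eta$.

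Much is known for solvers that rest on a symmetric matrix. Nemirovskii \cite{nem} proved the order optimality of CGLS, and hence of LSQR, in terms of $\|e\|$. Hanke \cite{hanke} did so for MR-II, including the indefinite case. Bounds in terms of $\|e\|$ cannot give the full regularization, because $\|e\|\approx\eta\sqrt n$ grows with $n$ while the best TSVD error does not. White noise was treated for CGLS by Blanchard and Math\'e \cite{bm} and by Hucker and Rei\ss\ \cite{hr}, who obtained minimax rates. Jia \cite{jia18,jia20} and Huang and Jia \cite{hj} compared LSQR and MR-II with the TSVD method through low rank approximations and Ritz values.

The transpose-free solvers GMRES and RRGMRES \cite{clr00} are less well understood. Their residual polynomials have complex zeros, so the arguments used in the symmetric case are not available. Calvetti, Lewis and Reichel \cite{clr02} showed that GMRES regularizes if the noise-free right-hand side lies in a finite dimensional Krylov subspace. Failures are documented in \cite{gnnr,jh,neu}, and Jensen and Hansen \cite{jh} traced them to the mixing of left and right singular vectors. In his paper on the multiple singular value case, Jia \cite[Section 7]{jia20} records the resulting belief that these methods need $V^TU$ to be close to a diagonal matrix. This raises three questions. \emph{Does weak mixing give RRGMRES the full regularization? How weak must it be? What changes for multiple singular values, where an unmixed $V^TU$ is only block diagonal?}

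In Section~\ref{mix} we measure mixing by an angle $\varphi$, defined through $\|V^TU-J\|\le2\sin(\varphi/2)$. Here $J$ is orthogonal, commutes with $\Sigma$ and satisfies $J^d=I$. Simple singular values are covered by $d=2$. Section~\ref{filter} constructs a rational filter that takes over the role of the real zeros.

In Section~\ref{bound} we prove an error bound for RRGMRES stopped by its smallest Ritz value. It holds for every noise vector if $d\ge2$ and $\varphi\le\pi/(2d)$, if $d=1$ and $\varphi<\pi/2$, or if $A$ is normal. In the first case $A$ need not be normal, and the origin may be interior to its numerical range. In Section~\ref{white} we deduce the full regularization under \eqref{decay}--\eqref{picard}. This step needs one more assumption, for instance off-diagonal decay of $V^TU$.

In Section~\ref{sharp} we show that none of these ranges of $\varphi$ can be enlarged in the error bound. The singular values in those examples are not required to follow \eqref{decay}. Section~\ref{concl} concludes the paper.

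Throughout, $\|\cdot\|$ is the 2-norm, $\mathcal{K}_k(A,y)={\rm span}\{y,Ay,\ldots,A^{k-1}y\}$, and $z-A$ stands for $zI-A$. Arithmetic is exact. The letter $C$ denotes constants that may change from line to line and depend only on the parameters named in the statement being proved.

\section{The RRGMRES method and the mixing angle in the multiple singular value case}\label{mix}

Let $\mathcal{X}_k=\mathcal{K}_k(A,Ab)$ and $\mathcal{X}_0=\{0\}$, and let $\bar k$ be the largest dimension of these subspaces. For $0\le k\le\bar k$, the RRGMRES iterate $x_k$ minimizes $\|b-Ay\|$ over $y\in\mathcal{X}_k$. Thus $b-Ax_k\perp A\mathcal{X}_k$. The subspace $\mathcal{X}_{\bar k}$ is invariant under $A$ and hence under $A^{-1}$, so $x_{\bar k}=A^{-1}b$.

The Arnoldi process started with $Ab$ gives $AQ_k=Q_{k+1}H_k$, where the columns of $Q_k$ are an orthonormal basis of $\mathcal{X}_k$. As in \cite{jia20}, by Ritz values we mean the nonzero singular values of the rank $k$ approximation $Q_{k+1}H_kQ_k^T$ to $A$. The smallest one is
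\[
\theta_k=\min\{\|Ay\|:\ y\in\mathcal{X}_k,\ \|y\|=1\},\qquad\theta_0=\infty.
\]
It is nonincreasing in $k$ and can be computed from $H_k$. For $t>0$ we use the stopping index
\begin{equation}\label{stop}
k(t)=\max\{k\le\bar k:\ \theta_k\ge t\}.
\end{equation}

\begin{definition}
For an integer $d\ge1$ and $0\le\varphi\le\pi$, we write $A\in\mathcal{M}(d,\varphi)$ if there is a real orthogonal matrix $J$ such that
\[
J\Sigma=\Sigma J,\qquad J^d=I,\qquad\|V^TU-J\|\le2\sin(\varphi/2).
\]
\end{definition}

The definition does not depend on the choice of the SVD. If the singular values are simple, $J$ must be a diagonal matrix of signs, so $d=2$ is the general case. If they are multiple, $J$ may rotate within each singular subspace. The matrix $V^TU$ itself commutes with $\Sigma$ if and only if $A$ is normal.

The mixing angle enters our upper bounds only through the next lemma. For $d\le2$, estimates of this type are familiar for products of an accretive and a selfadjoint operator; cf.\ \cite{akm}.

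\begin{lemma}\label{reslem}
Let $A\in\mathcal{M}(d,\varphi)$, where either $d\ge2$ and $\varphi\le\pi/(2d)$, or $d=1$ and $\varphi<\pi/2$. Put $M=d$ in the first case and $M=1/\cos\varphi$ in the second. If $\re z^d<0$, then $z-A$ is nonsingular and
\begin{equation}\label{res}
\|z(z-A)^{-1}\|\le\frac{M|z|^d}{|\re z^d|}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $G=V^TUJ^T$ is orthogonal, and
\[
V^T(z-A)V=zG\,(G^T-z^{-1}J\Sigma).
\]
Measure angles in $\mathbb{C}^n$ with the real part of the inner product, and let $y\ne0$. Since $\|G^T-I\|\le2\sin(\varphi/2)$, the angle between $y$ and $G^Ty$ is at most $\varphi$.

Let $\psi$ be the smaller of $\pi/2$ and the angular distance from $z$ to the nearest $d$th root of unity. The matrices $J$ and $\Sigma$ have a common orthonormal eigenbasis, and the eigenvalues of $J$ are $d$th roots of unity. Therefore
\[
\re\,(y^*z^{-1}J\Sigma y)\le|z|^{-1}\cos\psi\;y^*\Sigma y\le\cos\psi\,\|z^{-1}J\Sigma y\|\,\|y\|.
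\]
So the angle between $y$ and $z^{-1}J\Sigma y$ is at least $\psi$, and that between $G^Ty$ and $z^{-1}J\Sigma y$ is at least $\psi-\varphi\in(0,\pi/2]$. It follows that $\|G^Ty-z^{-1}J\Sigma y\|\ge\sin(\psi-\varphi)\|y\|$, that is,
\[
\|z(z-A)^{-1}\|\le1/\sin(\psi-\varphi).
\]
For $d=1$ we have $\psi=\pi/2$, and \eqref{res} follows. For $d\ge2$ it follows from
\[
\frac{|\re z^d|}{|z|^d}=\sin\Big(d\psi-\frac\pi2\Big)\le d\sin\Big(\psi-\frac{\pi}{2d}\Big)\le d\sin(\psi-\varphi).\qedhere
\]
\end{proof}

\section{A rational filter obtained by reflection}\label{filter}

The orthogonality of the RRGMRES residual will bound certain polynomials on
\[
\Omega=\{z\in\mathbb{C}:\ \re z^d\le-1\},
\]
which contains no eigenvalue of $A$. The following lemma turns such bounds into bounds for functions of $A$. It uses the fact that in the variable $z^d$ the set $\Omega$ is a half-plane, which can be reflected onto a region containing the spectrum. This is where the angle $\pi/(2d)$ comes from.

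\begin{lemma}\label{fillem}
Let $A$ satisfy \eqref{res} for $\re z^d<0$. Let $\nu\ge1$ be an integer, $s\in[1,2]$, and $D$ a rational function such that
\[
|D(z)|\le C_0|z|^\nu\quad(z\in\Omega),\qquad|D(z)|\ge1/C_0\quad(z^d=-2s).
\]
Then there is a matrix $\Phi\in\mathbb{C}^{n\times n}$ with $\|(I-\Phi)A^{-1}\|\le C$ and the following property. If a polynomial $f$ satisfies $|f(z)D(z)|\le a|z|^\nu$ on $\Omega$, then
\[
\|\Phi f(A)A^j\|\le Ca,\qquad j=0,1,\ldots,\nu.
\]
The constant $C$ depends only on $d$, $M$, $\nu$ and $C_0$.
\end{lemma}

\begin{proof}
Let $\omega=\exp(2\pi{\rm i}/d)$. The product $\prod_{l=0}^{d-1}D(\omega^lz)$ is invariant under $z\mapsto\omega z$, so it equals $\Delta(z^d)$ for a rational function $\Delta$. This function has no pole in $\re\zeta\le-1$, and $|\Delta(-2s)|\ge C_0^{-d}$. With $\Delta^*(\zeta)=\overline{\Delta(\bar\zeta)}$ and $\mu=2\nu+2$, define
\[
h(z)=\frac{\Delta^*(-2s-z^d)}{\Delta^*(-2s)}\Big(1+\frac{z^d}{2s}\Big)^{-\mu}.
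\]
Then $h$ is rational, $h(0)=1$, and $h$ has no pole in $\Pi=\{z:\re z^d\ge-s\}$. The interior of $\Pi$ contains $0$ and the spectrum of $A$. Put $\Phi=h(A)$.

On $\partial\Pi\subset\Omega$ we have $-2s-z^d=\overline{z^d}$. Hence on $\partial\Pi$
\[
|h(z)|\le C|z|^{(d-1)\nu-d\mu}|D(z)|,\qquad\|(z-A)^{-1}\|\le M|z|^{d-1}.
\]
Since $d\mu\ge(d+1)\nu+d+1$, we obtain on $\partial\Pi$, for $0\le j\le\nu$,
\[
\|z^jh(z)f(z)(z-A)^{-1}\|\le Ca|z|^{-2},\qquad\|z^{-1}h(z)(z-A)^{-1}\|\le C|z|^{-2}.
\]
Both matrix functions are rational. Being $O(|z|^{-2})$ along an unbounded curve, they are $O(|z|^{-2})$ at infinity in every direction. The residue theorem on $\Pi$ therefore gives
\begin{align*}
\Phi f(A)A^j&=\frac1{2\pi{\rm i}}\int_{\partial\Pi}z^jh(z)f(z)(z-A)^{-1}\,dz,\\
(\Phi-I)A^{-1}&=\frac1{2\pi{\rm i}}\int_{\partial\Pi}z^{-1}h(z)(z-A)^{-1}\,dz.
\end{align*}
Finally, $\int_{\partial\Pi}|z|^{-2}|dz|=\int_{\re\zeta=-s}|\zeta|^{-1-1/d}|d\zeta|\le C$.
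\end{proof}

\section{The smallest Ritz value and the error of RRGMRES}\label{bound}

Fix an integer $m\ge1$. For $t>0$ define
\begin{align*}
B(t)&=\min_{w\in\mathbb{R}^n}\big(\|x_{true}-A^mw\|+t^m\|w\|\big),\\
N(t)^2&=\sum_{i=1}^n\min\{1,\sigma_i^2/t^2\}\,\big((u_i^Te)^2+(v_i^Te)^2\big),\\
\Psi(t)&=B(t)+N(t)/t.
\end{align*}
Here $B(t)$ measures the regularization error and $N(t)/t$ the perturbation error. Unlike $\|e\|$, the quantity $N(t)$ discounts the noise that belongs to singular values below $t$.

\begin{theorem}\label{main}
Suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] $A\in\mathcal{M}(d,\pi/(2d))$ with $d\ge2$;
\item[\rm(ii)] $A\in\mathcal{M}(1,\varphi)$ with $\varphi<\pi/2$;
\item[\rm(iii)] $A$ is normal.
\end{itemize}
Then for all $x_{true},e\in\mathbb{R}^n$ and all $t>0$,
\begin{equation}\label{mainineq}
\|x_{k(t)}-x_{true}\|\le C\,\Psi(t).
\end{equation}
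The constant $C$ depends only on $m$, together with $d$ in case {\rm(i)} and $\varphi$ in case {\rm(ii)}.
\end{theorem}

We first work at $t=1$. Write $x=x_{true}$ and $\delta=\Psi(1)$. We may assume $\delta>0$, since otherwise $x=e=0$. There are decompositions
\begin{equation}\label{split}
x=\tilde x+A^mw,\qquad Ae=Ae_0+e_1,\qquad A^Te=A^Te_2+e_3,
\end{equation}
in which $\tilde x,w,e_0,\ldots,e_3$ all have norm at most $\delta$. The first comes from the definition of $B(1)$. For the others take $e_0=\sum_{\sigma_i>1}(v_i^Te)v_i$ and $e_2=\sum_{\sigma_i>1}(u_i^Te)u_i$. Consequently
\begin{align}
Ab&=e_1+Ae_0+A^2\tilde x+A^{m+2}w,\label{Ab}\\
|e^TAy|&\le\delta\,(\|Ay\|+\|y\|),\qquad y\in\mathbb{C}^n.\label{eAy}
\end{align}

Given a constant $C_1$, call an index $k$ \emph{stable} if
\begin{equation}\label{stable}
\|y\|\le C_1\|Ay\|\quad\mbox{and}\quad\|x-y\|\le C_1\big(\|A(x-y)\|+\delta\big)\quad\mbox{for all }y\in\mathcal{X}_k.
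\end{equation}
The next proposition will show that no small Ritz value appears while $\|A(x-x_k)\|$ is large compared with $\delta$. This is so even if $\|A(x-x_k)\|$ is far below $\|e\|$.

\begin{proposition}\label{step}
Under the assumptions of Theorem~\ref{main} there are constants $C_1\ge1$ and $0<c_1\le\frac14$, depending on the same parameters as $C$, with the following properties. The index $0$ is stable. If $0\le k\le\bar k$ and $g=A(x-x_k)$ satisfies
\begin{equation}\label{hyp}
\delta\le c_1\|g\|,\qquad\delta\|x-x_k\|\le c_1\|g\|^2,
\end{equation}
then $k<\bar k$ and $k+1$ is stable.
\end{proposition}

\begin{proof}
Assume \eqref{hyp}. None of the constants $C$ below depends on $c_1$.

\emph{Step 1: the residual functional.} The residual is $b-Ax_k=g+e$. For $y\in\mathbb{C}^n$ define
\[
\ell(y)=\frac{(g+e)^TAy}{\|g\|^2},\qquad F_y(z)=\ell\big((z-A)^{-1}y\big),\qquad D=F_{Ab}.
\]
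The functional $\ell$ vanishes on $\mathcal{X}_k$. By \eqref{eAy} and \eqref{hyp},
\begin{equation}\label{ell}
|\ell(y)|\le\frac{2(\|Ay\|+\|y\|)}{\|g\|},\qquad
\ell(x)=\ell(x-x_k)=1+\frac{e^Tg}{\|g\|^2}\ge1-2c_1\ge\frac12.
\end{equation}
In particular the residual is not zero, so $k<\bar k$.

Every $v\in\mathcal{X}_{k+1}$ has the form $v=p(A)Ab$ with $\deg p\le k$. The vector $(p(z)-p(A))(z-A)^{-1}Ab$ lies in the complex span of $\mathcal{X}_k$. Applying $\ell$ gives
\begin{equation}\label{key}
p(z)D(z)=F_v(z).
\end{equation}
This is a matrix form of a standard identity in the theory of bounded point evaluations; cf.\ \cite[(1.10)]{cy}. We write $x_k=p_k(A)Ab$, so that $p_kD=F_{x_k}$.

\emph{Step 2: $D$ is close to a polynomial.} We have $F_{Ay}(z)=zF_y(z)-\ell(y)$. Repeated use of this relation in \eqref{split} gives
\[
F_x=F_{\tilde x}+z^mF_w+P_0,\qquad P_0(z)=-\sum_{i=0}^{m-1}\ell(A^{m-1-i}w)z^i.
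\]
Since $Ab=e_1+Ae_0+A^2x$, it also gives $D=P+E$ with
\[
P=-\ell(e_0+Ax)-\ell(x)z+z^2P_0,\qquad E=F_{e_1}+zF_{e_0}+z^2F_{\tilde x}+z^{m+2}F_w.
\]
Moreover,
\[
p_kD=F_x-F_{x-x_k}=F_{\tilde x}+z^mF_w+P_0-z^{-1}\big(F_g+\ell(x)\big).
\]
The polynomial $P$ has degree at most $m+1$. Let $\Lambda$ be the largest modulus of its coefficients. By \eqref{ell}, $\Lambda\ge\frac12$.

Suppose that at a point $z$ with $|z|\ge1$ we have, for some $L\ge1$,
\begin{equation}\label{good}
|F_y(z)|\le L\|y\|/\|g\|\qquad\mbox{for }y=e_0,\,e_1,\,\tilde x,\,w,\,g,\,v.
\end{equation}
Then \eqref{key} and the formulas above imply that at this point
\begin{equation}\label{point}
|E|\le4c_1L|z|^{m+2},\qquad|p_kD|\le C\Lambda L|z|^m,\qquad|pD|\le L\|v\|/\|g\|.
\end{equation}

\emph{Step 3: the filter.} We claim that for $c_1$ small enough there is a matrix $\Phi$, independent of $v$, such that for $0\le j\le m+2$
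\begin{equation}\label{Phi}
\begin{gathered}
\|(I-\Phi)A^{-1}\|+\|\Phi A^j\|+\|\Phi p_k(A)A^j\|\le C,\\
\|\Phi p(A)A^j\|\le C\|v\|/\|g\|.
\end{gathered}
\end{equation}

Consider cases (i) and (ii). By \eqref{res} and \eqref{ell}, condition \eqref{good} holds at every $z\in\Omega$ with $L=6M|z|^d$. The quantity
\[
\max_{1\le s\le2}\ \min_{z^d=-2s}|Q(z)|
\]
is continuous and positive on the compact set of polynomials $Q$ of degree at most $m+1$ whose largest coefficient has modulus one. It is therefore at least some $c_0=c_0(d,m)>0$. Apply this to $Q=P/\Lambda$. If $c_1$ is small, \eqref{point} yields an $s\in[1,2]$ such that $|D(z)|/\Lambda\ge c_0/2$ whenever $z^d=-2s$. With $\nu=d+m+2$ we also have $|D(z)|/\Lambda\le C|z|^\nu$ on $\Omega$. Now \eqref{Phi} follows from \eqref{point} and Lemma~\ref{fillem}, applied to $D/\Lambda$ with $f=1$, $p_k$ and $p$.

In case (iii), let $\Phi$ be the spectral projector of $A$ for the closed unit disc. It suffices to prove
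\begin{equation}\label{disc}
\max_{|z|\le1}|p_k(z)|\le C,\qquad\max_{|z|\le1}|p(z)|\le C\|v\|/\|g\|.
\end{equation}
We use analytic capacity, as Brennan \cite{bre} and Aleman, Richter and Sundberg \cite{ars} did for bounded point evaluations. A finite set has capacity zero, a disc has capacity equal to its radius, and a continuum has capacity at least a quarter of its diameter. We also need two theorems of Tolsa, both with absolute constants; see \cite{tolsa} and \cite[Theorem 2.1]{cy}. First, the capacity of a countable union of Borel sets is at most $C$ times the sum of their capacities. Second, if a complex measure has total variation at most one, the set where its Cauchy transform exceeds $L$ in modulus has capacity at most $C/L$.

By \eqref{split},
\[
\|g\|^2F_y(z)=z(g+e_2)^T(z-A)^{-1}y+e_3^T(z-A)^{-1}y-(g+e_2)^Ty.
\]
Since $A$ is normal, $r^T(z-A)^{-1}y$ is the Cauchy transform of a measure of total variation at most $\|r\|\|y\|$, for any vectors $r$ and $y$. So for $L\ge7$, condition \eqref{good} holds on the annulus $1\le|z|\le2$ outside a set of capacity at most $C/L$, in which we include the spectrum. Factoring $P$ shows that $|P|\ge c\Lambda$ on the annulus outside the discs of radius $\varrho$ about its zeros, where $c=c(\varrho,m)>0$. Fix $L$ and $\varrho$, depending only on $m$, so that the union of all these exceptional sets has capacity less than $\frac14$. If $c_1$ is small, \eqref{point} gives $|D|\ge c\Lambda/2$ on the rest of the annulus. There we have $|p_k|\le C$ and $|p|\le C\|v\|/\|g\|$.

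Let $f$ be a nonzero polynomial and $a=\max_{|z|\le1}|f(z)|$. By the maximum principle, the open set $\{|f|>a/2\}$ meets the unit circle and has no bounded component. It therefore contains a path in the annulus joining the two boundary circles. This path has capacity at least $\frac14$, so it contains a point that is not exceptional. Taking $f=p_k$ and $f=p$ proves \eqref{disc}, and hence \eqref{Phi}.

\emph{Step 4: stability.} From \eqref{split}, \eqref{Ab} and \eqref{Phi} we obtain
\[
\|\Phi x\|+\|\Phi x_k\|\le C\delta,\qquad\|\Phi v\|\le C\delta\|v\|/\|g\|.
\]
Therefore $\|v\|\le\|(I-\Phi)v\|+\|\Phi v\|\le C\|Av\|+Cc_1\|v\|$. We decrease $c_1$ for the last time so that $Cc_1\le\frac12$. Then $\|v\|\le C\|Av\|$ on $\mathcal{X}_{k+1}$.

For $y\in\mathcal{X}_{k+1}$ put $v=y-x_k$, so that $Av=g-A(x-y)$. Then
\begin{align*}
\|x-y\|&\le C\|A(x-y)\|+\|\Phi x\|+\|\Phi x_k\|+\|\Phi v\|\\
&\le C\|A(x-y)\|+C\delta+C\delta\,\frac{\|g\|+\|A(x-y)\|}{\|g\|}\\
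&\le C\big(\|A(x-y)\|+\delta\big).
\end{align*}
Thus $k+1$ is stable for a suitable $C_1$.

For the index $0$ we only need $\|x\|\le C(\|Ax\|+\delta)$. This follows from $x=(I-\Phi)x+\Phi\tilde x+\Phi A^mw$. Here $\Phi$ is given by Lemma~\ref{fillem} with $D=1$ in cases (i) and (ii), and is the spectral projector in case (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $C_2=2C_1/c_1$ and $g_k=A(x-x_k)$. Suppose that $k$ is stable and $\|g_k\|\ge C_2\delta$. Then $\|x-x_k\|\le2C_1\|g_k\|$, so \eqref{hyp} holds. Hence $k<\bar k$ and $k+1$ is stable. Starting from $k=0$, we reach a stable index $j\le\bar k$ with $\|g_j\|<C_2\delta$. It satisfies
\[
\theta_j\ge1/C_1,\qquad\|x-x_j\|\le C_1(C_2+1)\delta.
\]
Let $k=k(1/C_1)\ge j$ and $v=x_k-x_j\in\mathcal{X}_k$. Then $\|v\|\le C_1\|Av\|$ and $b-Ax_k\perp Av$. By \eqref{eAy},
\[
\|Av\|^2=(g_j+e)^TAv\le(C_2+1+C_1)\,\delta\,\|Av\|.
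\]
Hence $\|v\|\le C\delta$, and so $\|x_{k(1/C_1)}-x\|\le C\Psi(1)$.

Dividing $A$, $b$ and $e$ by $C_1t$ changes neither the iterates nor the hypotheses. Applied to the scaled problem, the last inequality reads $\|x_{k(t)}-x\|\le C\Psi(C_1t)$. Since $\Psi(C_1t)\le C_1^m\Psi(t)$, the theorem follows.
\end{proof}

\begin{remark}
The theorem needs no gap between singular values and no bound on their multiplicities. It also does not need the rank $k$ approximations to be near best, or the Ritz values to approximate the $\sigma_i$ in natural order. These last two are the sufficient conditions used for LSQR in \cite{jia18,jia20}.
\end{remark}

\section{The full regularization of RRGMRES for white noise}\label{white}

Let $U_j=(u_1,\ldots,u_j)$ and $V_j=(v_1,\ldots,v_j)$. The Frobenius norm of the sines of the canonical angles between their ranges is
\[
s_j=\|(I-U_jU_j^T)V_j\|_F\le\sqrt j.
\]
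We begin with a bound for arbitrary singular values.

\begin{theorem}\label{risk}
Under the assumptions of Theorem~\ref{main}, let $e$ be white noise. For all $t>0$ and $0\le j\le n$,
\begin{equation}\label{riskineq}
\E\|x_{k(t)}-x_{true}\|^2\le C\Big(B(t)^2+\sum_{i\le j}\frac{\eta^2}{\sigma_i^2}+\frac{\eta^2}{t^4}\sum_{i>j}\sigma_i^2+\frac{\eta^2s_j^2}{t^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $y=\sum_{i\le j}\sigma_i^{-1}(u_i^Te)v_i$ and $e'=(I-U_jU_j^T)e$. Then $b=A(x_{true}+y)+e'$. The iterates and $k(t)$ depend only on $A$ and $b$, so we may apply Theorem~\ref{main} to this splitting. Replacing $x_{true}$ by $x_{true}+y$ increases $B(t)$ by at most $\|y\|$. Hence
\[
\|x_{k(t)}-x_{true}\|\le C\big(B(t)+\|y\|+N'(t)/t\big),
\]
where $N'$ is formed with $e'$. We have $\E\|y\|^2=\eta^2\sum_{i\le j}\sigma_i^{-2}$. Moreover, $u_i^Te'=0$ for $i\le j$, and $\E(v_i^Te')^2=\eta^2\|(I-U_jU_j^T)v_i\|^2$. Thus
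\[
\E N'(t)^2\le\eta^2s_j^2+2\eta^2t^{-2}\sum_{i>j}\sigma_i^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{full}
Let $A$ satisfy {\rm(i)}, {\rm(ii)} or {\rm(iii)} of Theorem~\ref{main}. Assume \eqref{decay} and \eqref{picard}, and let $e$ be white noise. Put $t=\eta^{1/(1+\beta)}$, and suppose that the number $j$ of singular values $\sigma_i\ge t$ satisfies $1\le j\le n/2$. Assume also one of the following:
\begin{itemize}
\item[\rm(a)] for some integer $m>\beta$ and all $i,l$,
\begin{equation}\label{local}
|v_i^Tu_l|\le\kappa\,(1+|i-l|)^{-2}\min\{1,(\sigma_l/\sigma_i)^m\};
\end{equation}
\item[\rm(b)] the problem is moderately or mildly ill-posed, $\beta\le1$, and $|u_i^Tx_{true}|\le\kappa\sigma_i^\beta$ for all $i$.
\end{itemize}
Then RRGMRES has the full regularization:
\[
\E\min_k\|x_k-x_{true}\|^2\le\E\|x_{k(t)}-x_{true}\|^2\le C\,\E\min_k\|x_k^{tsvd}-x_{true}\|^2.
\]
Here $C$ depends only on $\kappa$, $\beta$, $\rho$ or $\alpha$, and the parameters in Theorem~\ref{main}.
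\end{theorem}

\begin{proof}
Let $L=1$ for severely ill-posed problems and $L=j$ otherwise. Write $\asymp$ for equality up to constant factors. By \eqref{decay} and $n\ge2j$ we have $\sigma_j\asymp t$ and, for fixed $q>0$,
\begin{equation}\label{sums}
\sum_{i\le j}\sigma_i^{-q}\asymp Lt^{-q},\qquad\sum_{i>j}\sigma_i^{q}\asymp Lt^{q}.
\end{equation}
For the second model in \eqref{decay}, the second relation requires $q\alpha>1$. This holds for $q=2$ and $q=2\beta$. Since $\eta^2/t^2=t^{2\beta}$, the two middle terms in \eqref{riskineq} are at most $CLt^{2\beta}$. We show the same for the other two.

In case (a), $s_j^2=\sum_{i\le j<l}|v_i^Tu_l|^2\le C$. The matrices $T_q=\Sigma^{-q}U^TV\Sigma^q$, $1\le q\le m$, have bounded absolute row and column sums by \eqref{local}, so $\|T_q\|\le C$. Furthermore,
\[
V^TA^{-m}V\Sigma^m=(\Sigma^{-1}U^TV)^m\Sigma^m=T_1T_2\cdots T_m.
\]
The choice $w=A^{-m}V_jV_j^Tx_{true}$ therefore gives
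\begin{equation}\label{bias}
B(t)^2\le C\sum_{i>j}\sigma_i^{2\beta}+Ct^{2m}\sum_{i\le j}\sigma_i^{2\beta-2m}\le CLt^{2\beta}.
\end{equation}
In case (b), $s_j^2\le j=L$. With $m=1$ and $w=A^{-1}U_jU_j^Tx_{true}$ we again get \eqref{bias}, because $\sigma_i^{2\beta-2}\le t^{2\beta-2}$ for $i\le j$. In both cases
\[
\E\|x_{k(t)}-x_{true}\|^2\le CLt^{2\beta}.
\]

It remains to bound the TSVD error from below. For $k\le j$ its square is at least $\sum_{i>j}(v_i^Tx_{true})^2\asymp Lt^{2\beta}$. For $k>j$ its square is at least $Y=\sum_{i\le j}\sigma_i^{-2}(u_i^Te)^2$. We have $\E Y\asymp Lt^{2\beta}$ and $\E Y^2\le3(\E Y)^2$. By the Paley--Zygmund inequality, $Y\ge\frac12\E Y$ with probability at least $\frac1{12}$. Hence $\E\min_k\|x_k^{tsvd}-x_{true}\|^2\ge Lt^{2\beta}/C$.
\end{proof}

\begin{remark}
After enlarging $\kappa$, condition \eqref{local} holds for every $m$ if $V^TU$ has a fixed bandwidth. For moderately and mildly ill-posed problems it holds if $|v_i^Tu_l|\le C(1+|i-l|)^{-2-m\alpha}$.
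\end{remark}

\begin{remark}
A small mixing angle alone does not allow $B(t)$ to be replaced by the regularization error of the TSVD method. Let $n=2$, $V=I$, $\sigma_1=1$ and $x_{true}=v_1$, and let $U$ be the rotation by a small angle $\varphi>0$. Fix a small $e$ with $u_2^Te\ne0$ and let $\sigma_2\to0$. Then $\mathcal{X}_1$ tends to ${\rm span}\{u_1\}$, whose distance from $x_{true}$ is $\sin\varphi$, and $\|x_2\|\to\infty$. The error of $x_1^{tsvd}$ is only $|u_1^Te|$.
\end{remark}

\section{The failure of RRGMRES beyond the critical angle}\label{sharp}

We now show that for $\varphi>\pi/(2d)$, RRGMRES can invert the noise at a tiny singular value $\lambda$ before its subspace contains any good approximation to $x_{true}$. The main ingredient is a Jordan block with a suitably chosen inner product.

\begin{lemma}\label{jordan}
Let $d\ge2$, $\pi/(2d)<\varphi<\pi/d$, and let $S$ be the closed sector $|\arg z|\le\varphi$. For all $\lambda,\xi>0$ there are a real nonsingular matrix $A_1$, a real vector $b_1$ and a real polynomial $p(z)=z^2\tilde p(z^d)$ with $p(\lambda)=1$ such that, with $K=\deg p-1$:
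\begin{itemize}
\item[\rm(a)] the numerical range of $A_1$ lies in $S$;
\item[\rm(b)] $\|A_1^{-j}b_1\|\le M_j$ for all $j\ge0$, where $M_j$ depends only on $j$, $d$ and $\varphi$;
\item[\rm(c)] $\|p(A_1)b_1\|\le\xi$;
\item[\rm(d)] $A_1b_1,\ldots,A_1^Kb_1$ are linearly independent, and $\|A_1^{-1}b_1-q(A_1)b_1\|\ge2$ for every polynomial $q$ of degree at most $K$ that contains only powers congruent to $-1$ modulo $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c=-\cos(d\varphi)>0$, and let $d\mu=(1+|z|^2)|dz|$ on $\partial S$.

\emph{The polynomial.} Choose $1<\gamma<2d\varphi/\pi$, so that $\gamma<2$. The Mittag-Leffler function $E_\gamma(\zeta)=\sum_{i\ge0}\zeta^i/\Gamma(1+\gamma i)$ is entire of order $1/\gamma<1$. It is bounded on the rays $\arg\zeta=\pm d\varphi$, because $\gamma\pi/2<d\varphi<\pi$ \cite[Theorem 1.6]{pod}. Put $f_T(z)=z^2E_\gamma(Tz^d)$. As $T\to\infty$, the integral $\int|f_T|^2\exp(-2c|z|^d)\,d\mu$ stays bounded, while $f_T(\lambda)\to\infty$.

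For fixed $T$, the Taylor polynomials of $f_T$ are dominated by $|z|^2E_\gamma(T|z|^d)$, which is $\exp(o(|z|^d))$ at infinity. By dominated convergence, a Taylor polynomial of a suitable $f_T$, normalized at $\lambda$, gives a polynomial $p$ of the required form with
\begin{equation}\label{psmall}
\int|p|^2\exp(-2c|z|^d)\,d\mu<\Big(\frac{\xi}{2d}\Big)^2.
\end{equation}

\emph{The space.} For an integer $n_1\ge\max\{K,2\}$ put $a=n_1^{1/d}$ and
\[
D(z)=(1-z^d/n_1)^{-n_1}.
\]
The only pole of $D$ in $S$ is $a$. On $\partial S$ we have
\begin{equation}\label{Dbound}
|D(z)|\le(1+c|z|^d/n_1)^{-n_1},
\end{equation}
and the right-hand side decreases to $\exp(-c|z|^d)$ as $n_1\to\infty$. By \eqref{psmall} and dominated convergence, we can fix $n_1$ so that $\int|pD|^2d\mu\le(\xi/(2d))^2$.

Consider the rational functions without a pole at $a$, modulo those that vanish to order $n_1$ at $a$. Their classes $[f]$ form a complex space of dimension $n_1$. Call a rational function $R$ \emph{admissible} for $[f]$ if it has no pole in $S\setminus\{a\}$ and $R-fD$ has no pole at $a$. Define
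\[
\|[f]\|^2=\inf\Big\{\int|R|^2d\mu:\ R\mbox{ admissible for }[f]\Big\},\qquad A_1[f]=[zf],\qquad b_1=2d\,[1].
\]
Since $pD$ is admissible for $[p]$, (c) holds.

For $j\ge1$ let $P_j$ be the Taylor polynomial of degree $j-1$ of $(1+z)^{j+1}D(z)$ at the origin, and let $P_0=0$. Then
\[
R_j(z)=z^{-j}\Big(D(z)-\frac{P_j(z)}{(1+z)^{j+1}}\Big)
\]
is admissible for $[z^{-j}]$. We have $|D|\le2$ on $|z|\le\frac12$. By Cauchy's estimates and the maximum principle, the coefficients of $P_j$ and the values of $R_j$ on this disc are bounded independently of $n_1$. On the rest of $\partial S$, \eqref{Dbound} gives $|R_j(z)|\le C|z|^{-2}$, with $C$ depending only on $j$, $d$ and $\varphi$. This proves (b). It also shows that $\|\cdot\|$ is finite, since the classes $[z^{-j}]$ span the space.

If $z_0\notin S$ and $R$ is admissible for $[f]$, then $R/(z-z_0)$ is admissible for $[f/(z-z_0)]$. Hence
\begin{equation}\label{res1}
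\|(A_1-z_0)^{-1}[f]\|\le\|[f]\|/\dist(z_0,S).
\end{equation}
An admissible $R$ with finite integral is $O(|z|^{-2})$ at infinity. The residue theorem on $S$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{resid}
|\Res_a(fD)|\le\|[f]\|.
\end{equation}

If $\|[f]\|=0$, then \eqref{res1} and \eqref{resid} show that $\Res_a(fD(1+z)^{-j})=0$ for all $j\ge0$. The classes $[(1+z)^{-j}]$ span the space, so $fD$ has no pole at $a$ and $[f]=0$. Thus $\|\cdot\|$ is a norm. It comes from an inner product, being a quotient of an $L^2$ norm. It is also invariant under $f(z)\mapsto\overline{f(\bar z)}$. There is therefore an orthonormal basis of real classes, and in this basis $A_1$ and $b_1$ are real. The only eigenvalue of $A_1$ is $a\ne0$.

\emph{Proof of {\rm(a)}.} Since $\varphi<\pi/2$, the sector $S$ is the intersection of two half-planes $\{z:\re(\bar\zeta z)\le0\}$ with $|\zeta|=1$. For each of them, \eqref{res1} gives $\|(A_1-s\zeta)y\|\ge s\|y\|$ for all $s>0$. Squaring and letting $s\to\infty$ yields $\re(\bar\zeta\,y^*A_1y)\le0$.

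\emph{Proof of {\rm(d)}.} The classes $[z],\ldots,[z^K]$ are independent because $K\le n_1$. The differential $(z^{-1}-q(z))D(z)\,dz$ is invariant under rotation by $2\pi/d$, so its residues at the $d$ poles of $D$ are equal. Its residue at $0$ is one. It has no residue at infinity, since $K\le dn_1-2$. The residue at $a$ is therefore $-1/d$, and \eqref{resid} gives $\|A_1^{-1}b_1-q(A_1)b_1\|\ge2$.
\end{proof}

\begin{theorem}\label{fail}
Let $d\ge2$, $\pi/(2d)<\varphi\le\pi$ and $m\ge1$. For every $\varepsilon>0$ there are a nonsingular $A\in\mathcal{M}(d,\varphi)$, a vector $x_{true}$ with $\|x_{true}\|\le C(d,\varphi)$, a number $t>0$ and a white noise level $\eta>0$ such that, with probability at least $1-\varepsilon$,
\[
\Psi(t)\le\varepsilon,\qquad\min_k\|x_k^{tsvd}-x_{true}\|\le\varepsilon,\qquad\min_k\|x_k-x_{true}\|\ge1.
\]
The singular values of $A$ are simple if $d=2$, and at most double if $d\ge3$.
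\end{theorem}

\begin{proof}
We may decrease $\varphi$ so that $\pi/(2d)<\varphi<\pi/d$. Let $0<\lambda<1$, to be chosen small, and put $t=\sqrt\lambda$. Apply Lemma~\ref{jordan} with a $\xi$ satisfying $(M_0+2)\xi<\lambda^2$. Let $Z$ be the cyclic shift of order $d$ and $f=(1,0,\ldots,0)^T\in\mathbb{R}^d$. Define
\[
\hat A=Z\otimes A_1,\qquad\hat b=f\otimes b_1,\qquad\hat x=\hat A^{-1}\hat b,\qquad\hat w=\hat A^{-m}\hat x.
\]

\emph{The mixing angle.} Let $A_1=U_1\Sigma_1V_1^T$ be an SVD and $W=V_1^TU_1$. Suppose that $Wy=\zeta y$ with $\|y\|=1$. Then $\zeta\,y^*\Sigma_1y=y^*W\Sigma_1y$ belongs to the numerical range of $A_1$, so $|\arg\zeta|\le\varphi$; this observation goes back to \cite{hs}. Hence $\|W-I\|\le2\sin(\varphi/2)$.

Let $Z=QZ'Q^T$ be a real Schur decomposition. Then $Z'$ is block diagonal with blocks of order at most two, and it is diagonal if $d=2$. Up to ordering,
\[
\hat A=(QZ'\otimes U_1)(I\otimes\Sigma_1)(Q\otimes V_1)^T
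\]
is an SVD. Its mixing matrix $Z'\otimes W$ is within $2\sin(\varphi/2)$ of $\hat J=Z'\otimes I$. So $\hat A\in\mathcal{M}(d,\varphi)$.

\emph{Properties of $\hat x$ and $\hat b$.} We have $\hat A^i\hat b=Z^if\otimes A_1^ib_1$ for every integer $i$. The vectors $Z^if$ are orthonormal for distinct $i$ modulo $d$. Lemma~\ref{jordan} therefore gives $\|\hat w\|\le M_{m+1}$ and
\begin{equation}\label{props}
\begin{gathered}
\|\hat x\|<M_1+1,\qquad(\|\hat b\|+2)\,\|p(\hat A)\hat b\|<\lambda^2,\\
\dim\mathcal{K}_K(\hat A,\hat A\hat b)=K,\qquad\dist\big(\hat x,\mathcal{K}_K(\hat A,\hat A\hat b)\big)>1.
\end{gathered}
\end{equation}
Let $y$ be the projection of $A_1^{-1}b_1$ onto the right singular vectors of $A_1$ with singular values at most $t$. Put $w_1=A_1^{-2}b_1$. The Cauchy--Schwarz inequality for sectorial forms \cite[Section VI.1]{kato} gives
\[
\|y\|^2=y^TA_1w_1\le(1+\tan\varphi)(y^TA_1y)^{1/2}(w_1^TA_1w_1)^{1/2}\le C\sqrt t\,\|y\|.
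\]
In terms of the singular values $\hat\sigma_i$ and right singular vectors $\hat v_i$ of $\hat A$, this implies
\begin{equation}\label{tail}
\sum_{\hat\sigma_i\le t}(\hat v_i^T\hat x)^2<Ct.
\end{equation}

Now keep the singular vectors of $\hat A$ and the vector $\hat w$ fixed, and perturb the singular values. Make them equal within each irreducible block of $\hat J$ and different for different blocks. Redefine $\hat x=\hat A^m\hat w$ and $\hat b=\hat A\hat x$. We still have $\hat A\in\mathcal{M}(d,\varphi)$, and \eqref{props}--\eqref{tail} persist if the perturbation is small.

\emph{The problem.} Let $A_2$ be a diagonal matrix of order $n_2$ with distinct entries in $[\lambda,\lambda+1/n_2]$, none of them a singular value of $\hat A$. Define
\[
A={\rm diag}(\hat A,A_2),\qquad x_{true}=(\hat x,0),\qquad\eta=2\lambda/\sqrt{n_2}.
\]
Then $A\in\mathcal{M}(d,\varphi)$, and its singular values have the stated multiplicities. Partition $e=(e',e'')$ accordingly. As $n_2\to\infty$ we have $\|p(A_2)-I\|\to0$, while $e'\to0$ and $\|e''\|\to2\lambda$ in probability. The following statements hold simultaneously with probability tending to one.

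For $k\le K$, the first block of $x_k$ lies in $\mathcal{K}_K(\hat A,\hat A(\hat b+e'))$. By \eqref{props} and continuity, this subspace has dimension $K$ and distance more than one from $\hat x$. So $\|x_k-x_{true}\|\ge1$.

For $k\ge K$ we have $p(A)b\in A\mathcal{X}_k$, because $p$ is divisible by $z^2$ and has degree $K+1$. The residual is orthogonal to this vector and has norm at most $\|b\|$. Denoting the second block of $x_k$ by $x_k''$, we obtain from \eqref{props}
\[
(e''-A_2x_k'')^Tp(A_2)e''\le\|b\|\,\|p(\hat A)(\hat b+e')\|\le\lambda^2.
\]
The left-hand side is at least $(4-o(1))\lambda^2-(2+o(1))\lambda^2\|x_k''\|$, where the $o(1)$ terms do not depend on $k$. Hence $\|x_k-x_{true}\|\ge\|x_k''\|\ge1$.

Finally, $\|e\|\le3\lambda=3t^2$. Since $N(t)\le\sqrt2\|e\|$, we get $\Psi(t)\le M_{m+1}t^m+3\sqrt2\,t$. By \eqref{tail}, the TSVD solution that retains the singular values above $t$ has error at most $C\sqrt t+3t$. It remains to choose first $\lambda$ small and then $n_2$ large.
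\end{proof}

\begin{remark}
Let $d\ge2$. By Theorems~\ref{main} and \ref{fail}, inequality \eqref{mainineq} holds on $\mathcal{M}(d,\varphi)$ with a uniform constant if and only if $\varphi\le\pi/(2d)$. For larger $\varphi$ no other stopping rule can restore it. For simple singular values, the critical distance from a diagonal matrix of signs is
\[
2\sin(\pi/8)=\sqrt{2-\sqrt2}\approx0.765.
\]
\end{remark}

\begin{remark}
For LSQR, Jia \cite{jia20} reduces multiple singular values to simple ones. RRGMRES behaves differently. Taking $d$ large in Theorem~\ref{fail} gives failures in which the singular values are at most double and $V^TU$ is arbitrarily close to an orthogonal matrix commuting with $\Sigma$. If $V^TU$ equals such a matrix, then $A$ is normal and \eqref{mainineq} holds.
\end{remark}

\begin{remark}
The range $\varphi<\pi/2$ in case {\rm(ii)} cannot be enlarged either. For $0<s<1$, the matrix $A=\left(\begin{smallmatrix}0&-s\\1&0\end{smallmatrix}\right)$ belongs to $\mathcal{M}(1,\pi/2)$. Take $x_{true}=(0,1)^T$ and $e=(s,0)^T$. Then $b=0$, so the only iterate is zero and has error one. For $m=1$, however, $\Psi(\sqrt s)\le(1+\sqrt2)\sqrt s$.
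\end{remark}

\section{Conclusions}\label{concl}

The belief that weak mixing of singular vectors makes RRGMRES a regularization method has a precise form. Stopped by its smallest Ritz value, RRGMRES satisfies an error bound that is uniform in the dimension, the singular values and the noise. The bound holds up to the mixing angle $\pi/4$ for simple singular values, and up to $\pi/(2d)$ when the unmixed part has order $d\ge2$. Beyond these angles every iterate can be useless although the TSVD solution is accurate.

Under the standard models and the off-diagonal decay \eqref{local}, the bound gives the full regularization for white noise and all three kinds of ill-posed problems.

Two questions remain open. The threshold $t$ in Theorem~\ref{full} depends on $\eta$ and $\beta$, and we have not analyzed a data-driven choice. We also do not know whether larger mixing angles are admissible when the singular values are restricted to the models \eqref{decay}.

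\begin{thebibliography}{99}

\bibitem{ars} A. Aleman, S. Richter and C. Sundberg, \emph{Nontangential limits in $P^t(\mu)$-spaces and the index of invariant subspaces}, Ann. of Math., 169 (2009), pp.~449--490.

\bibitem{akm} A. Axelsson, S. Keith and A. McIntosh, \emph{Quadratic estimates and functional calculi of perturbed Dirac operators}, Invent. Math., 163 (2006), pp.~455--497.

\bibitem{bm} G. Blanchard and P. Math\'e, \emph{Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration}, Inverse Problems, 28 (2012), 115011.

\bibitem{bre} J. E. Brennan, \emph{Thomson's theorem on mean-square polynomial approximation}, St. Petersburg Math. J., 17 (2006), pp.~217--238.

\bibitem{clr00} D. Calvetti, B. Lewis and L. Reichel, \emph{GMRES-type methods for inconsistent systems}, Linear Algebra Appl., 316 (2000), pp.~157--169.

\bibitem{clr02} D. Calvetti, B. Lewis and L. Reichel, \emph{On the regularizing properties of the GMRES method}, Numer. Math., 91 (2002), pp.~605--625.

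\bibitem{cy} J. B. Conway and L. Yang, \emph{Approximation in the mean by rational functions}, arXiv:1904.06446.

\bibitem{gnnr} S. Gazzola, S. Noschese, P. Novati and L. Reichel, \emph{Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems}, arXiv:1806.06599.

\bibitem{hanke} M. Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, Harlow, 1995.

\bibitem{hansen} P. C. Hansen, \emph{Discrete Inverse Problems: Insight and Algorithms}, SIAM, Philadelphia, 2010.

\bibitem{hs} A. Horn and R. Steinberg, \emph{Eigenvalues of the unitary part of a matrix}, Pacific J. Math., 9 (1959), pp.~541--550.

\bibitem{hj} Y. Huang and Z. Jia, \emph{On regularizing effects of MINRES and MR-II for large scale symmetric discrete ill-posed problems}, J. Comput. Appl. Math., 320 (2017), pp.~145--163.

\bibitem{hr} L. Hucker and M. Rei\ss, \emph{Early stopping for conjugate gradients in statistical inverse problems}, arXiv:2406.15001.

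\bibitem{jh} T. K. Jensen and P. C. Hansen, \emph{Iterative regularization with minimum-residual methods}, BIT, 47 (2007), pp.~103--120.

\bibitem{jia18} Z. Jia, \emph{Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems}, arXiv:1805.10132.

\bibitem{jia20} Z. Jia, \emph{The Krylov subspaces, low rank approximations and Ritz values of LSQR for linear discrete ill-posed problems: the multiple singular value case}, arXiv:2003.09259.

\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, Berlin, 1995.

\bibitem{nem} A. S. Nemirovskii, \emph{The regularizing properties of the adjoint gradient method in ill-posed problems}, USSR Comput. Math. Math. Phys., 26 (1986), pp.~7--16.

\bibitem{neu} A. Neubauer, \emph{Augmented GMRES-type versus CGNE methods for the solution of linear ill-posed problems}, Electron. Trans. Numer. Anal., 51 (2019), pp.~412--431.

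\bibitem{pod} I. Podlubny, \emph{Fractional Differential Equations}, Academic Press, San Diego, 1999.

\bibitem{tolsa} X. Tolsa, \emph{Painlev\'e's problem and the semiadditivity of analytic capacity}, Acta Math., 190 (2003), pp.~105--149.

\end{thebibliography}

\end{document}
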